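# On the Degree at Which the P⁺-formulation Matches the Split-Fraction-Formulation for the Generalized Pooling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Li proved that, with consistent variable bounds, the McCormick relaxation of the P⁺-formulation of the generalized pooling problem is at least as tight as that of the split-fraction (SF) formulation. We determine how far this dominance extends when the root relaxations are strengthened by the reformulation-linearization technique (RLT) or by sums of squares (SOS). The benchmark is the degree-2 RLT bound of SF on a network with $m$ pools.

If an objective cutoff is included among the constraints, RLT of degree $m+2$ for P⁺ always reaches the benchmark. SOS of degree $m-1$ can fail to reach it, already with one component and capacities $2^{O(m)}$. If a tolerance is allowed, and the SF dual solution is polynomially bounded relative to it, the worst-case SOS degree is $\sqrt m$ up to logarithmic factors. Without the cutoff, SOS of degree $r$ misses the benchmark by $O(r^{-3})$ on each fixed feasible instance, and a one-pool instance attains this rate. On other instances, the lower bound $m-1$ also holds for the pq-formulation, and with the roles of P⁺ and SF exchanged.

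*Keywords:* Pooling problem, P formulation, Split fraction formulation, Reformulation-linearization technique, Sum of squares, Degree lower bound

## Introduction

In the generalized pooling problem (GPP), materials flow from sources through interconnected pools to demand nodes with quality limits [1]. Blending can be described by pool concentrations, as in the P-formulation [2], or by the fraction of each pool sent to each outlet, as in the SF-formulation [3].

Both descriptions have been strengthened by multiplying constraints together. On the concentration side this leads to the pq-formulation [4] and the multi-commodity formulation [5]. On the split-fraction side it leads to the terminal-based formulation of Alfaki and Haugland [6] and the source-based model of Lotero et al. [7]. Boland et al. [8] and Dey et al. [9] compared relaxations of these kinds. Cheng and Li [10] compared the two basic descriptions. They added the product of pool throughput and concentration to the P-formulation, and proved that the resulting P⁺-formulation dominates SF under McCormick relaxation when the bounds are consistent.

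The systematic form of constraint multiplication is the RLT hierarchy [11], and semidefinite conditions turn it into the SOS hierarchy [12]. Marandi et al. [13] tested a hierarchy of this type on pooling instances. For general polynomial problems, it is known that the required degree can be linear in the dimension [14], can grow with the numerical data [15], or can be infinite with a polynomial convergence rate [16–19]. These results do not compare the formulations of a pooling network, and we know of no earlier degree bounds for that comparison.

This paper asks whether the dominance in [10] survives in the hierarchies. Failure at degree 2 is not surprising, since source- and terminal-based relaxations are incomparable [6, 8]. One might still expect a fixed increase in degree to restore it, because a split fraction is just a ratio of two flows. We show that no fixed increase does, and we find what is needed instead. Table 1 lists the results.

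**Table 1: What P⁺ needs to match the degree-2 RLT bound of SF with $m$ pools**

| Setting | Guarantee | Example |
|---|---|---|
| Cutoff, no tolerance | RLT degree $m+2$ suffices | SOS degree $m-1$ fails, with capacities $2^{O(m)}$ |
| Cutoff, tolerance $\varepsilon$ | SOS degree $O(\sqrt m\log^2 (2\kappa))$ suffices | SOS degree $\Omega(\min\{m,\sqrt m\log\kappa\})$ is needed, for $\kappa\ge 8m^7$ |
| No cutoff, fixed feasible instance | SOS error is $O(r^{-3})$ at degree $r$ | SOS error is $\Omega(r^{-3})$ with one pool |

Here $\kappa=m\Gamma/\varepsilon$, where $\Gamma\ge\varepsilon$ measures the size of an SF dual solution and is defined after Lemma 3.

Several tools are borrowed. Clearing denominators and treating their zeros separately is standard in real algebra [20]. Reweighting a functional to fix a scale comes from Barak et al. [21]. The use of Jackson kernels follows Laurent and Slot [22]. The use of Chebyshev and Markov inequalities for lower bounds follows Stengle [16] and Baldi and Slot [17]. The main new construction is the measure in Lemma 2.

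The next section defines the formulations and hierarchies. The three sections after it treat the three rows of Table 1, and the last section concludes.

## Formulations

We follow the notation of [10]. The sets of sources, pools, demand nodes and components are $S,B,D,C$, and $m=|B|\ge1$. Pool $b$ has inlets $I_b$ and a nonempty set of outlets $J_b$. Cycles are allowed. The vector $z$ collects the total flows $F_{ij},F_b$ and the component flows $f_{ij,c},f_{b,c}$. Both formulations minimize

$$\mathrm{obj}(z)=\sum_{s\in S}\sum_j\beta_sF_{sj}-\sum_{d\in D}\sum_i\beta_dF_{id}$$

subject to the linear constraints

$$
\begin{aligned}
&f_{sj,c}=\theta_{s,c}F_{sj}, &&\text{(Z-1)}\\
&F_b=\sum_{i\in I_b}F_{ib}=\sum_{j\in J_b}F_{bj},\qquad f_{b,c}=\sum_{i\in I_b}f_{ib,c}=\sum_{j\in J_b}f_{bj,c}, &&\text{(Z-2)}\\
&\theta^L_{d,c}\sum_iF_{id}\le\sum_if_{id,c}\le\theta^U_{d,c}\sum_iF_{id}, &&\text{(Z-3)}\\
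&\text{finite nonnegative lower and upper bounds on arc flows and node throughputs}, &&\text{(Z-4)}\\
&p^L_cF_{bj}\le f_{bj,c}\le p^U_cF_{bj}. &&\text{(Z-5)}
\end{aligned}
$$

Here $p^L_c=\min_s\theta_{s,c}$ and $p^U_c=\max_s\theta_{s,c}$. Eq. (Z-5) follows from the McCormick envelopes of P⁺. We put it in both formulations so that their bounds are consistent. Eqs. (Z-1)–(Z-5) define a polytope $Z$. The formulations add

$$
\begin{aligned}
(\mathrm P^+):\quad &f_{bj,c}=p_{b,c}F_{bj},\qquad f_{b,c}=p_{b,c}F_b,\qquad p^L_c\le p_{b,c}\le p^U_c;\\
(\mathrm{SF}):\quad &f_{bj,c}=x_{bj}f_{b,c},\qquad F_{bj}=x_{bj}F_b,\qquad \textstyle\sum_jx_{bj}=1,\qquad x_{bj}\ge0 .
\end{aligned}
$$

In either formulation, the following polynomial is a degree-3 combination of the equations:

$$
\begin{aligned}
F_bf_{bj,c}-F_{bj}f_{b,c}&=F_b(f_{bj,c}-p_{b,c}F_{bj})-F_{bj}(f_{b,c}-p_{b,c}F_b)\\
&=F_b(f_{bj,c}-x_{bj}f_{b,c})-f_{b,c}(F_{bj}-x_{bj}F_b).
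\end{aligned}\tag{1}
$$

Our examples use negative concentrations and costs for convenience. Shifting all concentrations by a constant is an affine change of variables, and shifting all costs and prices by a constant leaves the objective unchanged on $Z$. So the data can be made nonnegative.

Write the equations of a formulation $\Phi$ as $h=0$ and its inequalities, which are all linear, as $g\ge0$. An *RLT functional of degree $r$* is a linear functional $E$ on polynomials of degree at most $r$ such that

$$E[1]=1,\qquad E[qh]=0\ \ (\deg q+\deg h\le r),\qquad E[g_1\cdots g_k]\ge0\ \ (k\le r).$$

Factors may be repeated. It is an *SOS functional* if also

$$E[g_1\cdots g_k\,q^2]\ge0\qquad(k+2\deg q\le r).$$

This is the Schmüdgen-type hierarchy. It is at least as strong as Lasserre's hierarchy of the same degree.

Let $\mathrm{RLT}_r(\Phi)$ and $\mathrm{SOS}_r(\Phi)$ be the infima of $E[\mathrm{obj}]$ over these functionals. The linear program $\mathrm{RLT}_2$ already contains the McCormick envelopes.

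A *cutoff* is an additional inequality $\gamma-\mathrm{obj}\ge0$, which takes part in the products like any other. Let $\mathrm{RLT}^*_r(\Phi)$ and $\mathrm{SOS}^*_r(\Phi)$ be the infima of those $\gamma$ for which a functional exists after the cutoff is added. Each starred bound lies between its unstarred version and the optimal value $\mathrm{OPT}$.

**Lemma 1.** *Let $E$ satisfy the conditions for an RLT or SOS functional of degree $r\ge1$, except possibly those for the bilinear equations. Let $\Pi$ be the polytope defined by the linear constraints, including the cutoff if present.*

*(a) The positivity conditions remain true when the $g_i$ are any affine functions that are nonnegative on $\Pi$.*

*(b) If $E[F_b]=0$, then $E$ satisfies the conditions for the bilinear equations of pool $b$.*

*Proof.* The first moments of $E$ lie in $\Pi$, so $\Pi$ is nonempty. Part (a) follows by applying Farkas' lemma to each factor and expanding.

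For (b), let $y$ be affine and nonnegative on $\Pi$, with $E[y]=0$. If $a_1,\dots,a_k$, $k<r$, are affine with values in $[0,1]$ on $\Pi$, then (a) gives

$$0\le E[ya_1\cdots a_k]\le E[ya_1\cdots a_{k-1}]\le\dots\le E[y]=0 .$$

The products $a_1\cdots a_k$ span the polynomials of degree less than $r$, so $E$ vanishes on all multiples of $y$. By (Z-2) and (Z-5), this applies to $y=F_{bj}$ and to $y=f_{bj,c}-p^L_cF_{bj}$. Hence $E$ vanishes on the multiples of $F_{bj},f_{bj,c},F_b,f_{b,c}$. Every term in a bilinear equation of pool $b$ is such a multiple. □

For P⁺, write $A\succeq_r0$ if $A$ is a sum of terms $qh$ and $g_1\cdots g_kq^2$ within the degree limits above. Then $E[A]\ge0$ for every SOS functional of degree $r$. The relation is closed under sums, and under products when the degrees are added. We drop the subscript when degrees are counted separately.

Let $T_n$ denote the Chebyshev polynomial of degree $n$. We use three classical facts [23, 24].

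- **(A-1)** Let a univariate polynomial of degree at most $n$ be nonnegative on $\mathbb R$, on $[0,\infty)$, or on $[a,b]$. Then it is a sum of terms of degree at most $n$ of the form $q^2$, $y^iq^2$, or $(y-a)^i(b-y)^jq^2$, respectively, with $i,j\in\{0,1\}$.
- **(A-2)** If $\deg q\le n$ and $|q|\le1$ on $[-1,1]$, then $|q'(y)|\le n^2$ (Markov) and $|q'(y)|\le n/\sqrt{1-y^2}$ (Bernstein) there.
- **(A-3)** For each $n\ge1$ there is an even nonnegative trigonometric polynomial $J$ of degree at most $n$ with $\int_{-\pi}^{\pi}J=1$ and $\int_{-\pi}^{\pi}\psi^2J(\psi)\,d\psi\le K_0/n^2$. The constant $K_0$ is absolute (Jackson).

## Strength of the Formulations with a Cutoff

With a cutoff, each formulation can match the other at a degree proportional to the number of pools.

**Proposition 1.** *For every instance with $m$ pools and every $n\ge2$,*

$$\mathrm{RLT}^*_{(m+1)n}(\mathrm P^+)\ge\mathrm{RLT}^*_n(\mathrm{SF}),\qquad \mathrm{RLT}^*_{(m+1)n}(\mathrm{SF})\ge\mathrm{RLT}^*_n(\mathrm P^+).$$

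*Moreover, $\mathrm{RLT}^*_{m+2}(\mathrm P^+)\ge\mathrm{RLT}^*_2(\mathrm{SF})$. All three inequalities also hold with $\mathrm{SOS}^*$ on both sides.*

*Proof.* In each case we turn a functional $E$ for one formulation into a functional $E'$ for the other, with the same cutoff.

First let $E$ be a functional of degree $(m+1)n$ for P⁺. Choose a componentwise maximal $\alpha\in\{0,\dots,n\}^B$ such that $W=\prod_bF_b^{\alpha_b}$ has $E[W]>0$. The vector $\alpha=0$ shows that there is one. Put $B_0=\{b:\alpha_b=n\}$. By maximality, $E[WF_b]=0$ for $b\notin B_0$.

Let $x_{bj}(z)=F_{bj}/F_b$ for $b\in B_0$. For every other pool, let $x_b(z)$ be a fixed unit vector. If $\deg q\le n$, then $Wq(z,x(z))$ is a polynomial of degree at most $\deg W+n\le(m+1)n$. Define

$$E'[q]=E[Wq(z,x(z))]/E[W].$$

To check positivity, put $F_0=\prod_{b\in B_0}F_b$, and consider $g_1\cdots g_kq^2$ with $e=\deg q$ and $k+2e\le n$. After substitution and multiplication by $W$, it becomes

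$$\frac{W}{F_0^{k+2e}}\;\prod_{i=1}^k(F_0g_i)\;(F_0^eq)^2 .$$

This is a square times a product of affine functions that are nonnegative on $\Pi$, within the degree limit. So Lemma 1(a) applies. For RLT, take $q=1$.

Multiples of the linear equations in $z$ remain such multiples. For $b\in B_0$, a multiple $q\cdot(\sum_jx_{bj}-1)$ becomes $(Wq/F_b)(\sum_jF_{bj}-F_b)$, and $F_{bj}-x_{bj}F_b$ becomes zero. A multiple $q\cdot(f_{bj,c}-x_{bj}f_{b,c})$ becomes the polynomial $Wq/F_b$, of degree at most $\deg W+n-3$, times the left side of Eq. (1). So $E'$ vanishes on all of these. For $b\notin B_0$, the equation $\sum_jx_{bj}=1$ holds identically and $E'[F_b]=0$, so Lemma 1(b) applies. This proves the first inequality.

For the second, substitute $p_{b,c}(z)=f_{b,c}/F_b$ on $B_0$ and $p_{b,c}(z)=p^L_c$ elsewhere. The bounds on $p_{b,c}$ acquire the numerators $f_{b,c}-p^L_cF_b$ and $p^U_cF_b-f_{b,c}$, which are nonnegative on $Z$. The argument is otherwise the same, using the second line of Eq. (1).

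For the third, let $E$ have degree $m+2$. Choose a maximal set $B_0$ such that $F_0=\prod_{b\in B_0}F_b$ has $E[F_0]>0$. Fix one outlet for each pool outside $B_0$. Let $\xi$ range over all choices of an outlet $\xi(b)$ for each $b\in B_0$. Let $x^\xi$ be the resulting 0–1 vector of split fractions, and put $W_\xi=\prod_{b\in B_0}F_{b\xi(b)}$. Define

$$E'[q]=\sum_\xi E[W_\xi\,q(z,x^\xi)]\big/E[F_0],\qquad \deg q\le2 .$$

Modulo (Z-2) we have $\sum_\xi W_\xi=F_0$, so $E'[1]=1$. Positivity and the linear equations hold term by term. For $b\in B_0$, again modulo (Z-2),

$$\sum_\xi W_\xi\,(f_{bj,c}-x^\xi_{bj}f_{b,c})=\frac{F_0}{F_b}\,(F_bf_{bj,c}-F_{bj}f_{b,c}).$$

By Eq. (1), this is a combination of equations of degree at most $m+2$. The corresponding sum for total flows is zero modulo (Z-2). For $b\notin B_0$, maximality gives $E'[F_b]=0$, and Lemma 1(b) completes the proof. □

The proof spends one degree per pool. We now show that this is necessary, by building a probability measure on points that satisfy every equation and the cutoff, but violate some inequality. Polynomials of low degree will be unable to detect the violations.

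Fix $1\le r<m$, and put

$$\sigma=\frac{m-r}{2},\qquad L=8m^3\exp\!\Big(\frac{6r}{\sqrt{m-r}}\Big),\qquad G_b(t)=(t_b-1)(1+Lt_b).$$

Let $X$ be the set of $t\in\mathbb R^B$ whose support $I(t)$ satisfies

$$|I(t)|\le r,\qquad t_b\ge1\ \ (b\in I(t)),\qquad \sum_{b\in I(t)}(t_b-1)\le\sigma .$$

On $X$, the polynomial $G_b$ is negative exactly when $t_b=0$. At least $m-r$ coordinates vanish, so

$$\sum_{b\in B}(t_b-1)\le-\sigma\qquad(t\in X).\tag{2}$$

**Lemma 2.** *Express each variable of a formulation as a sum of univariate polynomials of degree at most 2 in the coordinates of $t$. Suppose that all equations hold identically. Suppose also that, for each inequality $g\ge0$, either $g$ is nonnegative on $X$ or $g$ is a nonnegative linear combination of the $G_b$. Then the formulation has an SOS functional of degree $r$, given by a probability measure on $X$.*

*Proof.* Call a polynomial $R(t)$ *$b$-admissible* if it has degree at most $2r$ and each of its monomials contains at most $r-1$ variables other than $t_b$. Put $\tau=T_{2r}(1+2/\sigma)$ and $\Lambda=4mr\tau$. Since $\operatorname{arccosh}(1+2/\sigma)\le2/\sqrt\sigma$, we have $\tau\le e^{4r/\sqrt\sigma}$, and hence $L\ge2m\Lambda$.

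We first construct a probability measure $\mu$ on $X$ such that

$$\int_{t_b=0}|R|\,d\mu\le\Lambda\int_{t_b\ge1}|R|\,d\mu\tag{3}$$

for every $b$ and every $b$-admissible $R$. Define the weight $w(t)=r^{|I(t)|}$. Take $t\in X$ with $t_b=0$, and write $I=I(t)$.

*Removing coordinates.* Suppose $|I|=r$. For $V\subseteq I$, let $t^V\in X$ be $t$ with the coordinates in $V$ set to zero. Each monomial of $R$ omits a variable of $I$, so $\sum_{V\subseteq I}(-1)^{|V|}R(t^V)=0$. Therefore

$$|R(t)|\le\sum_{V\ne\emptyset}|R(t^V)|,\qquad \sum_{V\neq\emptyset}w(t^V)=\big((1+1/r)^r-1\big)w(t)\le2w(t).$$

*Adding coordinate $b$.* Suppose $|I|\le r-1$. Define a line by

$$t_b(s)=s,\qquad t_a(s)=1+(t_a-1)\Big(1-\frac{s}{1+\sigma}\Big)\quad(a\in I),$$

with all other coordinates zero. Then $t(0)=t$. For $s\in[1,1+\sigma]$ we have $t(s)\in X$, because

$$(s-1)+\sigma\Big(1-\frac s{1+\sigma}\Big)\le\sigma ,$$

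and $w(t(s))=r\,w(t)$. Interpolation at the $2r+1$ Chebyshev extremal points $s_i$ of this interval gives $R(t)=\sum_i\lambda_iR(t(s_i))$. The $\lambda_i$ do not depend on $R$ and alternate in sign. Interpolating the Chebyshev polynomial of the interval therefore shows that $\sum_i|\lambda_i|=\tau$.

*The measure.* Apply the first step if needed, and then the second. For each $t\in X$ with $t_b=0$, this gives a finitely supported nonnegative measure $\nu_{t,b}$ on $X\cap\{t_b\ge1\}$, independent of $R$, with

$$|R(t)|\le\int|R|\,d\nu_{t,b},\qquad\int w\,d\nu_{t,b}\le2r\tau\,w(t).$$

Let $\mu_0$ be the unit mass at $t=0$, and put

$$\mu_{n+1}=\frac1\Lambda\sum_t\mu_n(\{t\})\sum_{b:\,t_b=0}\nu_{t,b}.$$

Then $\int w\,d\mu_n\le2^{-n}$, so $\sum_n\mu_n$ is a finite nonzero measure. By construction,

$$\int_{t_b=0}|R|\,d\mu_n\le\Lambda\int_{t_b\ge1}|R|\,d\mu_{n+1}.$$

Summing over $n$ and normalizing gives Eq. (3). All integrals are finite because $X$ is bounded.

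*The functional.* Let $E$ be integration against $\mu$. It satisfies the conditions for the equations. After expanding linear combinations, it remains to prove $\int Q\,d\mu\ge0$ for $Q=g_1\cdots g_kq^2$, where $k+2\deg q\le r$ and each $g_i$ is either nonnegative on $X$ or equal to some $G_b$.

Let $H$ be the set of $b$ for which $G_b$ is among the factors. For $b\in H$, write $Q=(1+Lt_b)R$. Then $R$ is $t_b-1$ times a polynomial of degree at most $r-1$ in sums of univariate quadratics, so $R$ is $b$-admissible. By Eq. (3),

$$\int_{t_b=0}|Q|\,d\mu=\int_{t_b=0}|R|\,d\mu\le\Lambda\int_{t_b\ge1}|R|\,d\mu\le\frac\Lambda L\int|Q|\,d\mu\le\frac1{2m}\int|Q|\,d\mu .$$

On $X$, $Q$ can be negative only where $t_b=0$ for some $b\in H$. Hence

$$\int Q\,d\mu\ge\int|Q|\,d\mu-2\sum_{b\in H}\int_{t_b=0}|Q|\,d\mu\ge0.\qquad\square$$

We apply the lemma to an instance $\mathcal A(m,U)$ with one component, $m$ pools, two demand nodes $1$ and $2$, and the four sources in Table 2. Every pool feeds both demand nodes, and both prices are zero. The concentration limits are $[0,1]$ at node 1 and $[-1,1]$ at node 2. All flows and throughputs have bounds $[0,U]$.

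**Table 2: Sources of $\mathcal A(m,U)$**

| Source | Concentration | Cost | Destinations (flow) |
|---|---|---|---|
| $s_+$ | $1$ | $1$ | every pool ($F_{+b}$), node 1 ($v$) |
| $s_0$ | $0$ | $0$ | every pool ($F_{0b}$) |
| $s_-$ | $-1$ | $0$ | every pool ($F_{-b}$) |
| $s_u$ | $-1$ | $-1$ | node 1 ($u$) |

**Proposition 2.** *Let $1\le r<m$ and*

$$U\ge32\,m^5\exp\!\big(6r/\sqrt{m-r}\big).\tag{4}$$

*Then $\mathcal A(m,U)$ has $\mathrm{RLT}_2(\mathrm{SF})=\mathrm{OPT}=0$, whereas $\mathrm{SOS}^*_r(\mathrm P^+)\le-(m-r)/2$.*

*Proof.* The objective is $\sum_bF_{+b}+v-u$, and the lower limit at node 1 reads $\sum_bf_{b1}+v-u\ge0$. So

$$\mathrm{obj}\ge\sum_b(F_{+b}-f_{b1})\quad\text{on }Z.\tag{5}$$

Since $f_b=F_{+b}-F_{-b}$, the SF equations give, in degree 2,

$$F_{+b}-f_{b1}=x_{b2}F_{+b}+x_{b1}F_{-b}.\tag{6}$$

Thus $\mathrm{RLT}_2(\mathrm{SF})\ge0$. The zero flow has value 0, which proves the first claim for every $U$.

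For P⁺, put

$$p_b=\frac{1-t_b}{m},\qquad F_{b1}=m,\qquad F_{b2}=mLt_b,\qquad F_b=m(1+Lt_b),$$

$$F_{+b}=0,\qquad F_{-b}=-p_bF_b=G_b(t),\qquad F_{0b}=(1+p_b)F_b,\qquad v=0,\qquad u=\sum_b(1-t_b).$$

Define the component flows by (Z-1) and the bilinear equations. All equations then hold, and every variable has the form required by Lemma 2.

On $X$ we have $|p_b|\le1/2$ and, by Eq. (2), $\sigma\le u\le m$. The total component flow into node 1 is zero, and Eqs. (Z-3) and (Z-5) hold. Also $\sum_bF_b\le m^2(1+L)$, so every flow and throughput is at most $4m^2L\le U$. The cutoff $\mathrm{obj}\le-\sigma$ holds because $\mathrm{obj}=-u$.

The only inequalities that can fail are $F_{-b}\ge0$ and the lower bound $\sum_bF_{-b}\ge0$ at $s_-$. Their left sides are nonnegative combinations of the $G_b$, so Lemma 2 applies. □

Taking $r=m-1$ shows that the worst-case degree at which P⁺ with a cutoff matches $\mathrm{RLT}_2(\mathrm{SF})$ lies between $m$ and $m+2$. This holds for RLT and SOS alike, so semidefinite conditions save at most two degrees in the worst case. The capacity needs only $O(m)$ bits. Taking $r=\lfloor\sqrt m\rfloor$ with $m\ge4$ gives a gap of at least $m/4$ with capacities $O(m^5)$.

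Eq. (6) uses only the nonnegativity of source-to-outlet path flows, so the ordinary pq-relaxation is also exact on $\mathcal A(m,U)$. However, neither the pq-formulation nor SF avoids the obstruction in general.

On a network without arcs between pools, let PQ denote P⁺ augmented with source fractions $\pi_{sb}\ge0$ and path flows $y_{sbj}\ge0$. Its additional equations are

$$\sum_s\pi_{sb}=1,\qquad F_{sb}=\pi_{sb}F_b,\qquad y_{sbj}=\pi_{sb}F_{bj},\qquad p_{b,c}=\sum_s\theta_{s,c}\pi_{sb},$$

together with the linear balances that they imply for the path flows. PQ contains the pq-formulation.

**Proposition 3.** *Let $1\le r<m$, and let $U$ satisfy Eq. (4). There are instances with $m$ pools, $O(m)$ arcs, no arcs between pools, and capacities at most $4U$, for which $\mathrm{OPT}=0$ and:*

*(a) with one component, $\mathrm{RLT}_2(\mathrm{SF})=0$ and $\mathrm{SOS}^*_r(\mathrm{PQ})\le-(m-r)/2$;*

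*(b) with three components, $\mathrm{RLT}_2(\mathrm P^+)=0$ and $\mathrm{SOS}^*_r(\mathrm{SF})\le-(m-r)/2$.*

*Proof.* Unstated costs and prices are 0, unstated flow bounds are $[0,4U]$, and unstated concentration limits are $[p^L_c,p^U_c]$. In both instances, leaving the pools empty gives a feasible flow of value 0.

(a) Start from the network of $\mathcal A$, and delete $s_0$, $s_-$ and the arcs from $s_+$ to the pools. Give pool $b$ two private sources, with concentrations $1$ and $-1$ and supplies fixed at $U$. Their surplus goes to a private demand node $d_b$ with limits $[0,1]$. Source $s_+$ also feeds $d_b$, and we now call this flow $F_{+b}$.

Modulo the linear equations, the lower limit at $d_b$ reads $F_{+b}-f_b\ge0$. Call its left side $F_{-b}$. Then Eqs. (5) and (6) hold as before, so $\mathrm{RLT}_2(\mathrm{SF})=0$.

Take $p_b,F_{b1},F_{b2},F_{+b},u,v$ as in Proposition 2, and give the two private sources the fractions $(1\pm p_b)/2$. The equations determine the other variables. On $X$, all total flows, fractions and path flows are nonnegative and within their bounds. The only inequalities that can fail are the lower limits at the nodes $d_b$, whose left sides equal $G_b$. Lemma 2 applies with the cutoff $\mathrm{obj}\le-\sigma$.

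(b) Pool $b$ sends $F_{b1}$ to a common demand node 1 and $F_{b2}$ to a private demand node $d'_b$. The throughput of $d'_b$ is fixed at $U$. Node 1 has price 1 and lower limit 0 on component 1. A further private demand node $d_b$ has lower limit 0 on components 2 and 3. The sources are as follows.

| Source | Concentrations | Supply or cost | Destinations (flow) |
|---|---|---|---|
| $s_b^+$ | $(1,1,1)$ | supply fixed at $U$ | $b$ ($F_{+b}$), $d_b$ |
| $s_b^-$ | $(-1,1,0)$ | supply fixed at $U$ | $b$, $d_b$ |
| $s_b'$ | $(0,2,0)$ | supply fixed at $U$ | $d'_b$, $d_b$ |
| $s_b''$ | $(0,-2,-1)$ | supply fixed at $U$ | $d_b$ |
| $s_y$ | $(0,0,1)$ | cost 1 | every $d_b$ ($y_b$) |
| $s_v$ | $(1,0,0)$ | cost 2 | node 1 ($v$) |

The fixed throughputs force $s'_b$ to send exactly $F_{b2}$ to $d_b$. The three lower limits therefore read

$$v+\sum_bf_{b1,1}\ge0,\qquad F_{b2}-F_{b1}\ge0,\qquad y_b-F_{+b}\ge0 .$$

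We have $F_{+b}=(F_b+f_{b,1})/2$ and $p^L_1=-1$. So, in degree 2 of P⁺,

$$\mathrm{obj}=\sum_b(y_b-F_{b1})+v\ \ge\ \sum_b(F_{+b}-F_{b1}-f_{b1,1})=\tfrac12\sum_b(1+p_{b,1})(F_{b2}-F_{b1})\ \ge\ 0 .$$

For SF, put

$$x_{b2}-x_{b1}=\frac{t_b-1}{m},\qquad F_b=2m(1+Lt_b),\qquad F_{+b}=y_b=m,\qquad v=-\sum_bf_{b1,1}.$$

The equations determine the other variables, and all have the form required by Lemma 2. On $X$ we have $x\ge0$, $f_{b,1}=-2mLt_b\le0$ and $\sum_bF_b\le U$. Hence all total flows are nonnegative and within their bounds. Also $\mathrm{obj}=\sum_b(t_b-1)\le-\sigma$. The only inequalities that can fail have left sides $F_{b2}-F_{b1}=2G_b$, so Lemma 2 applies. □

## Strength of the Formulations on Well-Scaled Instances

With polynomial capacities, Proposition 2 gives a degree of about $\sqrt m$ rather than $m$. We show that this reflects the true behavior. The first step is to split the SF bound into one inequality per pool. In this section and the next, the instance is feasible and $\zeta=\mathrm{RLT}_2(\mathrm{SF})$. We write $f_b$ and $f_{bj}$ for vectors indexed by the components.

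**Lemma 3.** *There are affine functions $\ell_b(z)$, linear forms $H_{bj}$ and a number $K\ge0$ such that, with*

$$\rho_{bj}=H_{bj}(F_b,f_b)-\sum_{i\in J_b}H_{bi}(F_{bi},f_{bi}),$$

*the following inequalities hold on $Z$:*

$$\mathrm{obj}-\zeta\ge\sum_b\ell_b,\qquad \ell_b+\rho_{bj}\ge0,\qquad \ell_b+KF_b\ge0 .\tag{7}$$

*For any such choice, $F_b\ell_b\succeq_30$.*

*Proof.* Let $Z_b$ be the polytope of all $z=\sum_{j\in J_b}z^j$ with $z^j\in x_{bj}Z$, $x_{bj}\ge0$ and $\sum_jx_{bj}=1$, subject to the coupling equations

$$(F_b,f_b)(z^j)=(F_{bj},f_{bj})(z),\qquad j\in J_b .$$

Every feasible flow lies in $\bigcap_bZ_b$. Conversely, a point of this intersection yields a degree-2 RLT functional for SF. Use the given $z$ and $x$ as first moments, put $E[x_{bj}z]=z^j$, and let all other second moments be products of first moments. So $\mathrm{obj}\ge\zeta$ on $\bigcap_bZ_b$.

By Farkas' lemma, $\mathrm{obj}-\zeta=\sum_b\ell_b$ with each $\ell_b$ affine and nonnegative on $Z_b$. In the linear program that minimizes $\ell_b$ over $Z_b$, dualize the coupling equations with optimal multipliers $H_{bj}$. The Lagrangian is nonnegative under the remaining constraints. Evaluating it at $x_{bj}=1$ and $z^j=z\in Z$ gives $\ell_b+\rho_{bj}\ge0$. By (Z-2) and (Z-5), $|\rho_{bj}|\le KF_b$ on $Z$ for some $K$. This proves Eq. (7).

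Finally, modulo (Z-2), $\sum_jF_{bj}\rho_{bj}$ is a linear combination of the polynomials in Eq. (1). So $F_b\ell_b$ equals $\sum_jF_{bj}(\ell_b+\rho_{bj})$ modulo the equations in degree 3. □

Call $\Gamma>0$ a *scale* of the instance if Eq. (7) can be satisfied with $|\ell_b|\le\Gamma$ and $KF_b\le\Gamma$ on $Z$ for all $b$. It measures the size of an SF dual solution in units of cost.

**Proposition 4.** *There is an absolute constant $K_1$ with the following property. Let a feasible instance have $m$ pools and scale $\Gamma$. Let $0<\varepsilon\le\Gamma$ and $\kappa=m\Gamma/\varepsilon$. Then*

$$\mathrm{SOS}^*_r(\mathrm P^+)\ge\mathrm{RLT}_2(\mathrm{SF})-\varepsilon\qquad\text{whenever } r\ge K_1\sqrt m\,\log^2(2\kappa).$$

*Proof.* Put $\eta=1/(32m)$ and $\delta=1/(48m\kappa)$. Let $n$ be the least positive integer with $\delta\,T_n(1+\eta/3)^2\ge2$. Since $T_n(1+a)\ge\frac12(1+\sqrt{2a})^n$ and $m\le\kappa$, we have $n=O(\sqrt m\log(2\kappa))$.

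Suppose that $E$ is an SOS functional of degree at least $4n\log_2\kappa+2n+2$, with cutoff $\gamma\le\zeta-\varepsilon$. We derive a contradiction within this degree.

First we fix a scale for $N=\sum_b\ell_b^2$. The cutoff and Eq. (7) give $\sum_b\ell_b\le-\varepsilon$ on $\Pi$. Since $mN-(\sum_b\ell_b)^2$ is a sum of squares, we get

$$\varepsilon^2/m\preceq_2N\preceq_2m\Gamma^2 .$$

So $E[N^k]>0$, and the ratios $M_k=E[N^{k+1}]/E[N^k]$ lie in $[\varepsilon^2/m,\,m\Gamma^2]$. They are nondecreasing because $E[N^k(N-M_k)^2]\ge0$. The endpoints of this interval have ratio $\kappa^2$, so some $k\le2n\log_2\kappa$ satisfies $M_{k+n}\le2M_k$.

For this $k$, put $E'[q]=E[N^kq]/E[N^k]$ and $y_b=\ell_b/\sqrt{M_k}$. Then

$$\sum_bE'[y_b]\le0,\qquad\sum_bE'[y_b^2]=1,\qquad\sum_bE'[y_b^{2i}]\le E'\Big[\Big(\sum_by_b^2\Big)^i\Big]\le2^{i-1}\tag{8}$$

for $1\le i\le n+1$.

Next we show that $y_b$ is almost nonnegative. Let

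$$V(y)=T_n(1-y/3)^2,\qquad W(y)=1+(y^2/2)^n .$$

We have $V\le1$ on $[0,6]$, and $V\le(2y/3)^{2n}$ for $y\ge6$. So $W-V\ge0$ on $[0,\infty)$. Since $F_b\succeq0$ and $F_by_b\succeq0$, fact (A-1) gives $F_b\cdot(W-V)(y_b)\succeq0$. With $K'=K/\sqrt{M_k}$, we have $y_b+K'F_b\ge0$ and $K'F_b\le\kappa$ on $Z$. Therefore

$$-y_bV(y_b)\preceq K'F_bV(y_b)\preceq K'F_bW(y_b)\preceq\kappa W(y_b).$$

By Eq. (8), $E'[-y_bV(y_b)]\le2\kappa$ and $E'[(1+y_b^2)W(y_b)]\le4$.

Finally, consider

$$\phi(y)=y-\frac{y^2}4+\frac{y^4}{64}+2\eta+\delta\big((1+y^2)W(y)-yV(y)\big).$$

This polynomial is nonnegative on $\mathbb R$:

- For $y\ge0$, both $y-y^2/4+y^4/64$ and the last bracket are nonnegative.
- For $-\eta\le y\le0$, we have $y-y^2/4\ge-2\eta$, and the bracket is nonnegative.
- For $y\le-\eta$, the first three terms sum to at least $-2|y|$, while $\delta V(y)\ge2$.

So $\phi$ is a sum of squares, and

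$$0\le\sum_bE'[\phi(y_b)]\le-\frac14+\frac1{32}+2\eta m+6\delta m\kappa=-\frac1{32},$$

a contradiction. □

For $\mathcal A(m,U)$, Eq. (7) holds with $\ell_b=F_{+b}-f_{b1}$, $H_{b1}(F,f)=-f$, $H_{b2}=0$ and $K=1$. So $\Gamma=2U$ is a scale. Take $\varepsilon=1/4$ and $U\ge m^6$, so that $\kappa=8mU$. For large $m$, Proposition 2 shows that degree $\Omega(\min\{m,\sqrt m\log\kappa\})$ is necessary. In this range, Propositions 1 and 4 together are tight up to one factor of $\log\kappa$.

## Strength of the Formulations without a Cutoff

The proofs of Propositions 1 and 4 reweight a functional, and the cutoff keeps the objective under control when they do. Without it, P⁺ may never reach the SF bound. The next two propositions give the exact worst-case rate of approach.

**Proposition 5.** *For every feasible instance there is a constant $K_2$ such that $\mathrm{SOS}_r(\mathrm P^+)\ge\mathrm{RLT}_2(\mathrm{SF})-K_2/r^3$ for all $r\ge1$.*

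*Proof.* By Eq. (7), it suffices to prove $\ell_b+O(n^{-3})\succeq_{O(n)}0$ for each pool, with constants that depend on the instance. Small values of $r$ are covered because $Z$ is bounded.

Fix a pool and drop the index $b$. Choose units so that all concentrations lie in $[-1,1]$. Put $h_j(p)=H_j(1,p)$. Modulo the equations of P⁺,

$$\rho_j=\sum_iF_i\,(h_j-h_i)(p).\tag{9}$$

We first build polynomials that approximately select the smallest $h_j$. With $J$ from (A-3), define

$$\mathcal K(\cos\varphi,\psi)=\tfrac12\big(J(\varphi-\psi)+J(\varphi+\psi)\big).$$

For fixed $\psi$, $\mathcal K(y,\psi)$ is a polynomial in $y$ of degree at most $n$. For $y\in[-1,1]$ it is nonnegative, and

$$\int_{-\pi}^\pi\mathcal K(y,\psi)\,d\psi=1,\qquad\int_{-\pi}^\pi\mathcal K(y,\psi)(y-\cos\psi)^2d\psi\le K_0/n^2 .\tag{10}$$

For $\psi\in[-\pi,\pi]^C$, let $j(\psi)$ be the first index that minimizes $h_j(\cos\psi)$, with the cosine taken componentwise. Put

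$$k_j(p)=\int_{j(\psi)=j}\ \prod_c\mathcal K(p_c,\psi_c)\,d\psi .$$

The relation $\succeq_r$ defines a finite-dimensional convex cone, so it is preserved by integration. By (A-1), $k_j\succeq0$, and $\sum_jk_j=1$.

Let $G$ bound the norms of the gradients of all $h_j-h_i$. Since $(h_{j(\psi)}-h_i)(\cos\psi)\le0$, completing the square shows that

$$n\|p-\cos\psi\|^2+\frac{G^2}{4n}-(h_{j(\psi)}-h_i)(p)$$

is a sum of squares in $p$. Multiply it by the product kernel, integrate, and apply (A-1) to Eq. (10). With $K_3=|C|K_0+G^2/4$, this gives

$$K_3/n-\sum_jk_j\,(h_j-h_i)\succeq0\qquad\text{for every } i .$$

By Eq. (9), modulo the equations,

$$\ell+\frac{K_3F}n=\sum_jk_j(\ell+\rho_j)+\sum_iF_i\Big(\frac{K_3}n-\sum_jk_j(h_j-h_i)\Big)\succeq0 .$$

We need this approximate inequality only where $F$ is small, because $F\ell\succeq0$ holds exactly. Let $U>0$ be an upper bound on $F$. Define a polynomial $w$ of degree $n-1$ by

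$$w(U\sin^2\varphi)=\Big(\frac{\sin n\varphi}{n\sin\varphi}\Big)^2 .$$

Then $w(0)=1$, and on $[0,U]$ we have $0\le w\le1$ and $Fw(F)\le U/n^2$. In particular, $(1-w)/F$ is a polynomial that is nonnegative on $[0,U]$. By (A-1),

$$\ell+\frac{K_3U}{n^3}=w\cdot\Big(\ell+\frac{K_3F}n\Big)+\frac{1-w}F\cdot F\ell+\frac{K_3}n\Big(\frac U{n^2}-Fw\Big)\succeq0 .$$

All degrees are $O(n)$. □

**Proposition 6.** *The one-pool instance $\mathcal A(1,10)$ has $\mathrm{RLT}_2(\mathrm{SF})=\mathrm{OPT}=0$ and $\mathrm{SOS}_r(\mathrm P^+)\le-10^{-6}/r^3$ for every $r\ge1$.*

*Proof.* The first claim was shown in the proof of Proposition 2. Put

$$\varepsilon=\frac{10^{-6}}{r^3},\qquad\delta=\frac1{480r^2},\qquad\eta=\frac1{512r},$$

so that $\varepsilon<\eta\delta/4$.

Products of at most $r$ affine functions with values in $[0,1]$ on $\Pi$ lie between 0 and 1 in the order $\succeq_r$, and they span the polynomials of degree at most $r$. So 1 is an interior point of the cone $\{A:A\succeq_r0\}$. If $\mathrm{obj}+\varepsilon$ lies outside this cone, a separating functional is therefore positive at 1. After normalization, it is an SOS functional with $E[\mathrm{obj}]\le-\varepsilon$.

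It remains to rule out $\mathrm{obj}+\varepsilon\succeq_r0$. Suppose that it holds. Drop the index $b$, and collect the terms containing the factor $F_-$. On the solutions of the equations,

$$\mathrm{obj}+\varepsilon=\lambda F_-+\lambda_0 .\tag{11}$$

Here $\lambda\ge0$ at feasible points, and $\lambda_0\ge0$ wherever all inequalities other than $F_-\ge0$ hold.

Parametrize a family of solutions by $p$ and $\omega=(F_1,F_2,F_+)$, setting

$$F=F_1+F_2,\qquad F_-=F_+-pF,\qquad F_0=F-F_+-F_-,\qquad v=1,\qquad u=1+pF_1 .$$

Then $\mathrm{obj}=F_+-pF_1$. Each variable has degree at most 1 in $p$ and at most 1 in $\omega$. So $\lambda(p,\omega)$ has degree at most $r$ in each.

Consider the points with $|p|\le1/8$ and

$$\omega=s_1(3,0,1)+s_2(0,3,1)+s_3(2,2,1),\qquad s\in[\delta,1]^3 .$$

There $3F_+\le F\le4F_+$ and $F\le10$, so $F_+/2\le F_-\le3F_+/2$. These points are feasible, and they satisfy $\mathrm{obj}\le3F_+/2$ and $F_+\ge3\delta$. Eq. (11) gives $0\le\lambda\le4$ on this set.

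Let $\omega^0$ correspond to $s=(\delta,\delta,\delta)$. The points $\omega^1=(\delta,0,0)$ and $\omega^2=(0,\delta,0)$ correspond to $s=\delta(-\frac13,-\frac23,1)$ and $s=\delta(-\frac23,-\frac13,1)$. In the coordinates $s$, both have $\ell_1$-distance $3\delta$ from $\omega^0$. By Markov's inequality, each differentiation in some $s_i$ multiplies the supremum on $[\delta,1]^3$ by at most $4r^2$. Taylor expansion at $\omega^0$ gives

$$|\lambda(p,\omega^i)-\lambda(p,\omega^0)|\le4\big(e^{12r^2\delta}-1\big)<\tfrac18\qquad(i=1,2,\ |p|\le\tfrac18).$$

Bernstein's inequality on $[-1/8,1/8]$ gives $|\lambda(\eta,\omega^0)-\lambda(-\eta,\omega^0)|\le128r\eta=1/4$. Hence

$$\lambda(\eta,\omega^1)-\lambda(-\eta,\omega^2)<\tfrac12 .\tag{12}$$

At $(\eta,\omega^1)$ we have $F_-=\mathrm{obj}=-\eta\delta$, and every other inequality holds. So Eq. (11) gives $\lambda\ge1-\varepsilon/(\eta\delta)>3/4$. The point $(-\eta,\omega^2)$ is feasible, with $F_-=\eta\delta$ and $\mathrm{obj}=0$. So there $\lambda\le\varepsilon/(\eta\delta)<1/4$. This contradicts Eq. (12). □

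On this instance the cutoff matters more than any increase in degree. No unstarred SOS bound of P⁺ is exact, while $\mathrm{RLT}^*_3(\mathrm P^+)$ is exact by Proposition 1.

## Concluding Remarks

The dominance of P⁺ over SF proved in [10] does not extend to the RLT or SOS hierarchies with any fixed increase in degree. With a cutoff, the worst-case degree needed to match the degree-2 RLT bound of SF lies between $m$ and $m+2$ (Propositions 1 and 2). The same lower bound applies to the pq-formulation, and to SF when it is asked to match P⁺ (Proposition 3). These examples use capacities that are exponentially large relative to the gap. When the ratio of scale to tolerance is polynomial in $m$, the worst-case SOS degree is $\sqrt m$ up to logarithmic factors (Propositions 2 and 4). Without a cutoff, the worst-case error on a fixed instance has order exactly $r^{-3}$ (Propositions 5 and 6).

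The results concern root bounds, and we make no claim about solution times. Three questions remain open: which of $m$, $m+1$ and $m+2$ is the exact threshold, whether the second logarithm in Proposition 4 is needed, and whether the degree in Proposition 1 must grow like $mn$ when both parameters grow.

## Literature Cited

[1] C. Audet, J. Brimberg, P. Hansen, S. Le Digabel, N. Mladenović, Pooling problem: Alternate formulations and solution methods, Management Science 50 (2004) 761–776.

[2] C. A. Haverly, Studies of the behavior of recursion for the pooling problem, ACM SIGMAP Bulletin 25 (1978) 19–28.

[3] I. Quesada, I. E. Grossmann, Global optimization of bilinear process networks with multicomponent flows, Computers & Chemical Engineering 19 (1995) 1219–1242.

[4] M. Tawarmalani, N. V. Sahinidis, Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming, Kluwer, 2002.

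[5] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, Journal of Global Optimization 56 (2013) 917–937.

[6] M. Alfaki, D. Haugland, Strong formulations for the pooling problem, Journal of Global Optimization 56 (2013) 897–916.

[7] I. Lotero, F. Trespalacios, I. E. Grossmann, D. J. Papageorgiou, M.-S. Cheon, An MILP-MINLP decomposition method for the global optimization of a source based model of the multiperiod blending problem, Computers & Chemical Engineering 87 (2016) 13–35.

[8] N. Boland, T. Kalinowski, F. Rigterink, New multi-commodity flow formulations for the pooling problem, Journal of Global Optimization 66 (2016) 669–710.

[9] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739.

[10] X. Cheng, X. Li, On the P-formulation and the split-fraction-formulation for the generalized pooling problem.

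[11] H. D. Sherali, C. H. Tuncbilek, A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique, Journal of Global Optimization 2 (1992) 101–112.

[12] J. B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM Journal on Optimization 11 (2001) 796–817.

[13] A. Marandi, J. Dahl, E. de Klerk, A numerical evaluation of the bounded degree sum-of-squares hierarchy of Lasserre, Toh, and Yang on the pooling problem, Annals of Operations Research 265 (2018) 67–92.

[14] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, Computational Complexity 10 (2001) 139–154.

[15] D. Henrion, A. Le Franc, V. Magron, Slow convergence of the moment-SOS hierarchy for an elementary polynomial optimization problem, arXiv:2403.08329.

[16] G. Stengle, Complexity estimates for the Schmüdgen Positivstellensatz, Journal of Complexity 12 (1996) 167–174.

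[17] L. Baldi, L. Slot, Degree bounds for Putinar's Positivstellensatz on the hypercube, arXiv:2302.12558.

[18] D. Henrion, Solving Stengle's example in rational arithmetic: Exact values of the moment-SOS relaxations, arXiv:2512.19141.

[19] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera, Optimal degree bounds for sum-of-squares representations, arXiv:2610.24638.

[20] H. Lombardi, D. Perrucci, M.-F. Roy, An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem, Memoirs of the American Mathematical Society 263 (2020).

[21] B. Barak, P. K. Kothari, D. Steurer, Quantum entanglement, sum of squares, and the log rank conjecture, in: Proceedings of STOC, 2017.

[22] M. Laurent, L. Slot, An effective version of Schmüdgen's Positivstellensatz for the hypercube, Optimization Letters 17 (2023) 515–530.

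[23] V. Powers, B. Reznick, Polynomials that are positive on an interval, Transactions of the American Mathematical Society 352 (2000) 4677–4692.

[24] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.
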